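# Agnostic Co-Training under Weak Dependence with Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training saves labels by exploiting two views of each example. The known efficient algorithms under weak dependence assume that each view determines the label exactly. We remove this assumption and determine what a noisy second view is worth.

Suppose the views are $\lambda$-weakly dependent, each has a hypothesis class of VC dimension $d$, and the best hypothesis in each class has error at most $\nu$. The noise is otherwise arbitrary. From two rough classifiers and unlabeled data, we compute a classifier that abstains on an $O(\nu/\lambda)$ fraction of the examples and elsewhere is as accurate as every hypothesis in the class. This yields a stream-based learner with error $\mathrm{opt}+\epsilon$ that, after an initial labeled sample whose size does not depend on $\epsilon$, makes
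$$O(d\nu^2/\epsilon^2)+\tilde O\big(d\nu/(\lambda\epsilon)\big)$$
queries. It runs in polynomial time given empirical risk minimization in each view separately. In particular, the number of labels needed for error $1.01\nu$ does not depend on $\nu$. A converse reduction shows that both terms are necessary. The savings disappear if queries are replaced by random labels, or if weak dependence is relaxed to expansion.

## 1. Introduction

Unlabeled examples are usually much cheaper than labels, and they often come in two parts, such as an image and its caption. Co-training (Blum & Mitchell, 1998) learns one classifier for each part, or *view*, and uses the disagreements between them in place of supervision. This requires that the two views do not always err together. The original analysis assumed that they are independent given the label. Under $\lambda$-weak dependence (Abney, 2002; Blum & Mansour, 2017), they are conditionally independent with probability $\lambda$ and arbitrarily coupled otherwise.

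Diakonikolas, Ma, Ren, and Tzamos (2024) showed that label queries make co-training under weak dependence tractable for many classes. They turn any online learner with mistake bound $M$ into a co-training algorithm with $\tilde O(M/\alpha)$ queries, where $\alpha$ is the probability of the rarer label. The number of queries is independent of the target error.

Their result, like that of Blum & Mansour (2017), relies on the *co-training assumption*: each view has a hypothesis that is never wrong. This assumption is rarely met. Some captions are uninformative, some labels are mistaken, and hypothesis classes are misspecified.

The difficulty caused by noise is not only technical. Weak dependence exposes roughly a $\lambda$ fraction of a classifier's errors as disagreements, and an adversary decides which of the other errors to expose. The disagreements are therefore a biased sample of the errors. If the best hypotheses have error $\nu$, the usual argument, which bounds error by disagreement divided by $\lambda$, certifies only error $O(\nu/\lambda)$. A supervised learner reaches $\nu+\epsilon$. This leads to the following question.

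*Can co-training match the accuracy of supervised learning when neither view determines the label, and how many labels does it then need?*

We answer it in the agnostic version of the model of Diakonikolas et al. (2024).

**Definition 1.1** (Agnostic Stream-Based Co-Training). Let $D$ be an unknown distribution of triples $(x_1,x_2,y)\in X_1\times X_2\times\{\pm1\}$, and let $H_i$ be a class of functions $X_i\to\{\pm1\}$. For $h$ defined on $X_i$, put $\mathrm{err}(h)=\Pr[h(x_i)\ne y]$. Let
$$\mathrm{opt}_i=\min_{h\in H_i}\mathrm{err}(h),\qquad \nu=\max\{\mathrm{opt}_1,\mathrm{opt}_2\}.$$
The learner sees the pairs $(x_1,x_2)$ of an i.i.d. stream from $D$. It may query the label of a pair only when that pair arrives. It must output, with probability $1-\delta$, a classifier $\hat h$ on $X_1$ with $\mathrm{err}(\hat h)\le\mathrm{opt}_1+\epsilon$.

The roles of the views can be exchanged. Our learners know $\lambda$ and a lower bound $\alpha$ on the probability of each label. They do not know $\nu$.

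### 1.1. Our Contributions

**Localization from Unlabeled Data.** Disagreements do not reveal which hypothesis is best, but they reveal where labels can matter. Theorem 3.1 starts from two rough classifiers and uses no further labels. It finds a region $R\subseteq X_1$ of mass $O(\nu/\lambda)$, together with a classifier that is within $\epsilon$ of every hypothesis of $H_1$ outside $R$. What remains is an ordinary single-view problem on $R$.

**Optimal Label Complexity.** Our main result, Theorem 4.1, applies whenever $\nu$ is at most a small constant times $\alpha$. For classes of VC dimension $d$, it achieves error $\mathrm{opt}_1+\epsilon$ with
$$O\Big(\frac{d\,\mathrm{opt}_1^2}{\epsilon^2}\Big)+\tilde O\Big(\frac d\epsilon\min\Big\{1,\frac\nu\lambda\Big\}\Big)+\tilde O\Big(\frac d\alpha\Big)$$
labels at constant confidence. The hidden logarithms involve $1/\lambda$, $1/\alpha$ and $\nu/\epsilon$, but not $1/\epsilon$ itself. Thus error-independent label complexity survives arbitrary noise, in the sense that only the ratio $\nu/\epsilon$ has a cost. The algorithm runs in polynomial time with an empirical risk minimization (ERM) oracle for each view. It never optimizes over pairs of hypotheses.

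**Black-Box Reduction to Agnostic Learning.** The oracle can be replaced by any agnostic learner, proper or not (Theorem 4.3). Conversely, efficient agnostic co-training gives an efficient agnostic learner (Corollary 5.3). This characterizes the classes for which the problem is tractable.

**Matching Lower Bounds.** Localization has a converse: any single-view problem with suitably small noise can be hidden in a region of mass $\Omega(\min\{1,\nu/\lambda\})$ of a weakly dependent distribution (Lemma 5.2). It follows that the first two terms above are necessary (Theorem 5.1). Table 1 shows that the second view, the queries and weak dependence are all needed.

| Resources | Labels |
|---|---|
| One view, queries | $\Omega(d/\nu)$ |
| Two weakly dependent views, random labels | $\Omega(d/\nu)$ |
| Two views with expansion, queries | $\Omega(d/\nu)$ |
| Two weakly dependent views, queries | $\Theta(d)$ |

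*Table 1. Worst-case label complexity for $\epsilon=\nu/32$ and small $\nu$, with $\lambda,\alpha,\delta$ small constants.*

Our results have three limitations. The output need not belong to $H_1$. The lower bounds assume $\lambda\le1/50$. Finally, efficiency requires an efficient agnostic learner, which is not believed to exist for halfspaces in high dimension (Daniely, 2016).

### 1.2. Related Work

**Co-Training with Noise.** The closest work is Diakonikolas et al. (2024), which treats $\nu=0$. For general VC classes it gives an exponential-time algorithm with $\tilde O(d\log(1/(\lambda\epsilon))/\alpha)$ queries. Blanchard et al. (2016) prove consistency with noisy labels under exact conditional independence. Wang & Zhou (2017) analyze insufficient views under conditions on the classifiers' margins, and Lang et al. (2024) bound the error of a student model under expansion.

Wang & Zhou (2010) study two-view active learning under Tsybakov noise, with the Bayes classifiers in the hypothesis classes. Their logarithmic label bound requires a "non-degradation" condition on the run of the learner. Without it, their bound is $\tilde O(1/\epsilon)$. We assume nothing about the form of the noise or the run of the algorithm.

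**Agnostic Active Learning.** With one view, $\Omega(d\nu^2/\epsilon^2)$ queries are necessary (Kääriäinen, 2006; Beygelzimer et al., 2009). Hanneke (2025) showed that this leading term is achievable for every class. In the worst case, one must also pay $\Omega(d/\epsilon)$ (Dasgupta, 2005; Hanneke & Yang, 2015), which dominates when $\epsilon>\nu^2$. We show that a second view multiplies this last cost by $\tilde\Theta(\min\{1,\nu/\lambda\})$. Our single-view subroutine follows Hanneke's method.

**Abstention and Weak Labelers.** Our pruning routine repeatedly abstains where a newly fitted hypothesis disagrees with the current classifier. This step resembles the Rejectron algorithm for covariate shift (Goldwasser et al., 2020). The new ingredients are the use of conflicts between views, the certificate of optimality in Lemma 3.3, and a decreasing schedule of thresholds. Zhang & Chaudhuri (2015) also learn where a cheap labeler cannot be trusted. They assume a class containing a good predictor of that region, and they train it with labels. We need neither.

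## 2. Notations and Preliminaries

Let $D^y$ be the law of $(x_1,x_2)$ given the label $y$, with marginals $D_1^y,D_2^y$. We assume the usual measurability conditions, and that $\mathrm{opt}_i$ is attained by some $h_i^*\in H_i$. Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/2)$, and
$$c_0=10^{-4},\qquad L=\lceil\log_2(4/\lambda)\rceil .$$

**Definition 2.1** (Weak Dependence). $D$ is $\lambda$-weakly dependent if $D^y\ge\lambda\,D_1^y\times D_2^y$ as measures, for both labels $y$.

A *partial classifier* is a function $f:X_i\to\{-1,0,1\}$, where $0$ means abstention. We omit the arguments $x_1,x_2$ inside probabilities. For partial classifiers $f,t$ on different views, let
$$\mathrm{abs}(f)=\Pr[f=0],\qquad \mathrm{conf}(f,t)=\Pr[ft=-1].$$
The event $ft=-1$ is a *conflict*. We call $t$ a *teacher* if $\Pr[t=b\mid y=b]\ge1/2$ for both $b\in\{\pm1\}$. This holds whenever $\Pr[t\ne y]\le\alpha/2$, where abstentions count as $t\neq y$.

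An *agnostic learner* for $H$ takes $m(\beta,\delta)$ examples from any labeled distribution. With probability $1-\delta$, it returns a classifier whose error exceeds the best in $H$ by at most $\beta$. We take $m$ to be nonincreasing in $\beta$. An *ERM oracle* maximizes $\sum_jw_jh(x_j)$ over $h\in H$, for given points and real weights.

**Fact 2.2** (Uniform Convergence; see Li et al., 2001). Let $\mathcal A$ be a family of sets of VC dimension $d$, and let $\hat P$ be the empirical measure of $n$ samples from $P$. Each statement below holds for all $A\in\mathcal A$ simultaneously, with probability $1-\delta$.

1. $|\hat P(A)-P(A)|\le\beta$, for a suitable $n=O((d+\log(1/\delta))/\beta^2)$.
2. $|\hat P(A)-P(A)|\le(P(A)+\beta)/100$, for a suitable $n=O((d\log(2/\beta)+\log(1/\delta))/\beta)$.

In particular, an ERM oracle for a VC class gives an agnostic learner. We also use the standard relabeling trick.

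**Fact 2.3.** Given samples of $(x,w)$ with $w\in[-1,1]$, one call to an agnostic learner finds $g$ with $\mathbf E[wg(x)]\ge\sup_{h\in H}\mathbf E[wh(x)]-\beta$.

*Proof.* Give $x$ a random $\pm1$ label with mean $w$. The error of any $g$ is then $(1-\mathbf E[wg])/2$. Run the learner with accuracy $\beta/2$. □

## 3. Localization from Unlabeled Data

The following theorem is the core of the paper.

**Theorem 3.1.** *Let $D$ be $\lambda$-weakly dependent, with both labels of probability at least $\alpha$ and with $\nu\le c_0\alpha$. Suppose we are given classifiers $g_i:X_i\to\{\pm1\}$ with*
$$\mathrm{err}(g_i)\le2\nu+\frac{\alpha}{100L},\qquad i=1,2.\tag{1}$$
*Algorithm 2 uses no labels. It makes $\mathrm{poly}(1/(\lambda\alpha\epsilon))$ calls to agnostic learners for $H_1,H_2$, each with accuracy $\mathrm{poly}(\lambda\alpha\epsilon)$, and has polynomial overhead. With probability $1-\delta$, it returns a partial classifier $f$ on $X_1$ whose abstention region $R=\{f=0\}$ satisfies*
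$$\Pr[x_1\in R]\le\max\{160\nu/\lambda,\ \epsilon/10\},\tag{2}$$
$$\Pr[x_1\notin R,\ f\ne y]\le\Pr[x_1\notin R,\ h\ne y]+\epsilon\quad\text{for all }h\in H_1.\tag{3}$$

---

**Algorithm 1** PRUNE$(f,t,\theta,\tau)$

**Input:** a partial classifier $f$ on view $i$, a partial classifier $t$ on the other view, and $\theta,\tau\in(0,1)$.

Repeat:

1. For $g:X_i\to\{\pm1\}$, define $\Phi(g)=\Pr[fg=-1,\ ft=-1]-\theta\Pr[fg=-1]$.
2. Find $g$ with $\Phi(g)\ge\sup_{h\in H_i}\Phi(h)-\tau/4$.
3. Estimate $\Phi(g)$ within $\tau/4$. If the estimate is at most $\tau/2$, return $f$.
4. Set $f$ to $0$ on $\{fg=-1\}$.

---

**Algorithm 2** LOCALIZE$(g_1,g_2,\epsilon)$

Set $\tau=c_0\lambda^2\alpha\epsilon/4$ and $f_i^0=g_i$. Estimate every abstention probability below within $\tau$.

For $j=1,\dots,L$:

1. Let $f_1^j=\text{PRUNE}(f_1^{j-1},f_2^{j-1},2^{-j},\tau)$.
2. Let $f_2^j=\text{PRUNE}(f_2^{j-1},f_1^{j},2^{-j},\tau)$.
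3. If the estimate of $\mathrm{abs}(f_2^j)$ is at most $\alpha/3$:
   - Find $u^j:X_1\to\{\pm1\}$ with $\mathrm{conf}(u^j,f_2^j)\le\inf_{h\in H_1}\mathrm{conf}(h,f_2^j)+\tau$.
   - Record two candidates, $\text{PRUNE}(f_1^j,f_2^j,\lambda/4,\tau)$ and $\text{PRUNE}(u^j,f_2^j,\lambda/4,\tau)$.

Return the candidate with the smallest estimated abstention probability.

---

We first explain the idea. A hypothesis $h$ beats $f$ only if $f$ is wrong on more than half of the set where they disagree. By weak dependence, a teacher then conflicts with $f$ on more than a $\lambda/4$ fraction of that set. We can search for such sets without labels, and we abstain on all that we find. Some are false alarms. However, each one uses up conflicts in proportion to its mass, so their total mass is at most $4/\lambda$ times the probability of a conflict.

The initial classifiers may conflict too often for this bound to be useful. We therefore lower the threshold gradually. Pruning both views at threshold $\theta$ leaves so few conflicts that pruning at $\theta/2$ is cheap. This eventually produces a teacher that has only $O(\nu)$ conflicts with a classifier we can compute.

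All steps use fresh unlabeled examples. Since $\mathbf 1[fg=-1]=(|f|-fg)/2$, both $\Phi(g)$ and $\mathrm{conf}(g,t)$ have the form $\text{const}+\mathbf E[wg]$, where $w\in[-1,1]$ is computable from $(x_1,x_2)$. So Fact 2.3 implements both searches. We give each of the polynomially many searches and estimates a small enough failure probability, and assume from now on that all succeed.

**Lemma 3.2.** *PRUNE stops within $4/\tau+1$ rounds. Its output $f'$ equals $f$ wherever $f'\neq0$, and*

*(a) $\mathrm{abs}(f')\le\mathrm{abs}(f)+\mathrm{conf}(f,t)/\theta$;*

*(b) $\Pr[f'h=-1,\ f't=-1]\le\theta\Pr[f'h=-1]+\tau$ for every $h\in H_i$.*

*Proof.* The removed sets $B_1,B_2,\dots$ are disjoint, and the current classifier agrees with the input $f$ on each set when it is removed. A set is removed only if $\Phi(g)>\tau/4$, so
$$\Pr[x_i\in B_k,\ ft=-1]>\theta\Pr[x_i\in B_k]+\tau/4 .$$
The left sides sum to at most $\mathrm{conf}(f,t)\le1$. This proves (a) and the bound on the rounds. In the last round $\Phi(g)\le3\tau/4$. Hence $\Phi(h)\le\tau$ for all $h\in H_i$, which is (b). □

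The next lemma is the only place where the proof of Theorem 3.1 uses weak dependence.

**Lemma 3.3.** *If $t$ is a teacher and $\theta\le\lambda/4$, then the output $f'$ of PRUNE satisfies*
$$\Pr[f'=-y]\le\Pr[f'\ne0,\ h\ne y]+4\tau/\lambda\quad\text{for all }h\in H_i .$$

*Proof.* Let $B=\{f'h=-1\}\subseteq X_i$. For each label $b$, weak dependence and the teacher property give
$$\Pr[x_i\in B,\ f'=-b,\ y=b,\ t=b]\ge\frac\lambda2\Pr[x_i\in B,\ f'=-b,\ y=b].$$
The event on the left is a conflict. Summing over $b$ and applying Lemma 3.2(b), we get
$$\frac\lambda2\Pr[x_i\in B,\ f'=-y]\le\frac\lambda4\Pr[x_i\in B]+\tau .$$
On $B$, exactly one of $f'$ and $h$ is wrong. On the rest of $\{f'\ne0\}$, they agree. Therefore
$$\Pr[f'=-y]-\Pr[f'\ne0,\ h\ne y]=2\Pr[x_i\in B,\ f'=-y]-\Pr[x_i\in B]\le4\tau/\lambda.\qquad\square$$

*Proof of Theorem 3.1.* We first fix the parameters of the analysis. Let
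$$\bar\nu=\max\{\nu,\ c_0\lambda\alpha\epsilon\},\qquad \rho=3\bar\nu+\frac\alpha{100L},\qquad\theta^*=\max\Big\{\frac\lambda4,\ \frac{128\bar\nu}\alpha\Big\}.$$
Then $\bar\nu\le c_0\alpha$ and $4\tau/\lambda\le\min\{\bar\nu,\epsilon\}$. By (1), both $\mathrm{err}(g_i)$ and $\Pr[g_i\ne h_i^*]$ are at most $\rho$. Since $f_i^j$ equals $g_i$ wherever it does not abstain,
$$\Pr[f_i^j=-y]\le\rho,\qquad\Pr[f_i^jh_i^*=-1]\le\rho\qquad\text{for all }i,j.\tag{4}$$

Let $J$ be the least integer with $2^{-J}\le\theta^*$. As $\lambda/4\le\theta^*\le1/4$, we have $2\le J\le L$. Minimality gives $2^J\le\alpha/(64\bar\nu)$. Since $3x\log_2(1/(64x))\le1/100$ for $0<x\le c_0$, we obtain $3\bar\nu J\le\alpha/100$. Thus
$$\rho J\le\alpha/50,\qquad\rho\le\alpha/100.\tag{5}$$

*Every candidate satisfies (3).* If level $j$ records candidates, then
$$\Pr[f_2^j\ne y]\le\alpha/3+\tau+\rho\le\alpha/2 .$$
So $f_2^j$ is a teacher, and Lemma 3.3 gives (3). It remains to show that level $J$ records a candidate that rarely abstains.

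*Conflicts decay geometrically.* We claim that for every $j\ge0$,
$$\mathrm{conf}(f_1^j,f_2^j)\le4\bar\nu+2^{1-j}\rho.\tag{6}$$
For $j=0$ this follows from (4). Let $j\ge1$. The event $h_1^*\ne h_2^*$ has probability at most $2\nu$. Outside this event, a conflict forces $f_1^jh_1^*=-1$ or $f_2^jh_2^*=-1$.

Every conflict of $f_1^j$ with $f_2^j$ is also a conflict with $f_2^{j-1}$. We may therefore apply Lemma 3.2(b) to the two calls in steps 1 and 2. By (4), each of the two kinds of conflict has probability at most $2^{-j}\rho+\tau$. Since $\tau\le\bar\nu$, this proves (6).

*Abstention stays small up to level $J$.* Both calls in steps 1 and 2 of level $j$ start with conflict probability at most $\mathrm{conf}(f_1^{j-1},f_2^{j-1})$. By Lemma 3.2(a), (5) and (6),
$$\mathrm{abs}(f_i^J)\le\sum_{j=1}^J2^j\big(4\bar\nu+2^{2-j}\rho\big)\le8\bar\nu\,2^J+4\rho J\le\frac\alpha8+\frac{2\alpha}{25}\le\frac\alpha4 .$$
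So level $J$ records candidates. By (4) and (5), $f_1^J$ is a teacher too.

*Case 1: $\theta^*>\lambda/4$.* Here $\alpha<512\bar\nu/\lambda$. By (5) and (6),
$$\mathrm{conf}(f_1^J,f_2^J)\le4\bar\nu+2\cdot\frac{128\bar\nu}\alpha\cdot\frac\alpha{100}\le7\bar\nu .$$
By Lemma 3.2(a), the first candidate abstains with probability at most $\alpha/4+28\bar\nu/\lambda\le156\bar\nu/\lambda$.

*Case 2: $\theta^*=\lambda/4$.* Here $f_2^J$ was pruned against the teacher $f_1^J$ at a threshold of at most $\lambda/4$. Lemma 3.3 with $h=h_2^*$ gives $\Pr[f_2^J=-y]\le2\bar\nu$. Hence $\mathrm{conf}(h_1^*,f_2^J)\le3\bar\nu$, and so $\mathrm{conf}(u^J,f_2^J)\le4\bar\nu$. The classifier $u^J$ never abstains. By Lemma 3.2(a), the second candidate abstains with probability at most $16\bar\nu/\lambda$.

In both cases, the selected candidate abstains with probability at most $156\bar\nu/\lambda+2\tau\le160\bar\nu/\lambda$. This implies (2). The number of learner calls is $O(L/\tau)$. Each partial classifier is stored as a starting classifier and the list of classifiers used to prune it, so evaluating it has polynomial overhead. □

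## 4. Agnostic Co-Training via Single-View Learning

We now spend labels inside $R$.

### 4.1. Optimal Label Complexity for VC Classes

**Theorem 4.1.** *Let $H_1,H_2$ have VC dimension at most $d$. Let $D$ be $\lambda$-weakly dependent, with both labels of probability at least $\alpha$ and with $\nu\le c_0\alpha$. Put $K=\min\{1,\nu/\lambda\}/\epsilon$.*

*There is a stream-based learner that runs in time $\mathrm{poly}(d,1/(\lambda\alpha\epsilon),\log(1/\delta))$ with ERM oracles for $H_1$ and $H_2$. With probability $1-\delta$, it outputs $\hat h$ with $\mathrm{err}(\hat h)\le\mathrm{opt}_1+\epsilon$, using*
$$O\Big(\frac L\alpha\Big(d\log\frac L\alpha+\log\frac1\delta\Big)\Big)$$
*random labeled examples and*
$$O\Big(\frac{\mathrm{opt}_1^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+K\Big(d\log(2+K)+\log\frac1\delta\Big)\Big)$$
*further queries. If $\nu\le\lambda\epsilon/800$, it makes no further queries.*

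Some condition relating $\nu$ to $\alpha$ is needed. If $\nu$ may equal the probability of the rarer label, then a constant second view satisfies all the other assumptions.

We use the following single-view bound. The bound and the main idea behind it are due to Hanneke (2025). Appendix A gives a proof in the oracle model that we need.

**Proposition 4.2.** *Let $H$ have VC dimension $d$, and let $Q$ be a labeled distribution on which the best error in $H$ is $\eta$. There is a stream-based learner, running in polynomial time with an ERM oracle and not knowing $\eta$, that with probability $1-\delta$ reaches error $\eta+\epsilon$ using*
$$O\Big(\frac{\eta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+\frac1\epsilon\Big(d\log\frac2\epsilon+\log\frac1\delta\Big)\Big)$$
*queries.*

*Proof of Theorem 4.1.* Give each stage failure probability $\delta/8$. By Fact 2.2(2) with $\beta=\alpha/(100L)$, ERM on the initial sample returns $g_1,g_2$ satisfying (1). Apply Theorem 3.1 with accuracy $\epsilon/2$ to obtain $f$ and $R$. Let $p=\Pr[x_1\in R]$. From unlabeled data, compute $\hat p$ with $|\hat p-p|\le\epsilon/8$.

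If $\hat p\le\epsilon/3$, then $p\le\epsilon/2$. We extend $f$ arbitrarily to $R$, and (3) gives the error bound. By (2), this case always occurs when $\nu\le\lambda\epsilon/800$.

Otherwise $p>5\epsilon/24$, so (2) gives $p\le\min\{1,160\nu/\lambda\}$. Set $\epsilon'=\epsilon/(3\hat p)$. Since $|p-\hat p|\le3\hat p/8$,
$$\epsilon/5\le p\epsilon'\le\epsilon/2.\tag{7}$$
Let $Q$ be the law of $(x_1,y)$ given $x_1\in R$. We obtain a stream from $Q$ by skipping the other examples, at an expected cost of $O(1/\epsilon)$ examples per draw. Apply Proposition 4.2 to $Q$ with accuracy $\epsilon'$, and let $g$ be its output.

Define $\hat h=g$ on $R$ and $\hat h=f$ elsewhere. By (3) and (7),
$$\mathrm{err}(\hat h)\le\big(\Pr[x_1\in R,\ h_1^*\ne y]+p\epsilon'\big)+\big(\Pr[x_1\notin R,\ h_1^*\ne y]+\epsilon/2\big)\le\mathrm{opt}_1+\epsilon .$$
The best error on $Q$ is $\eta\le\mathrm{opt}_1/p$. By (7), $\eta/\epsilon'\le5\,\mathrm{opt}_1/\epsilon$ and $1/\epsilon'\le5p/\epsilon\le800K$. Substituting into Proposition 4.2 gives the query bound. □

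### 4.2. Black-Box Reduction and Consequences

**Theorem 4.3.** *Let $D$ be as in Theorem 4.1. Suppose $H_1,H_2$ have polynomial-time agnostic learners with sample complexity $m$. Then error $\mathrm{opt}_1+\epsilon$ is achievable in polynomial time with probability $1-\delta$. The learner uses $m(\alpha/(100L),\delta/8)$ random labeled examples. If $\nu>\lambda\epsilon/800$, it also uses one batch of at most $m(\lambda\epsilon/(800\nu),\delta/8)$ queries.*

*Proof.* Follow the proof of Theorem 4.1, using the given learners to obtain $g_1,g_2$ and to learn on $Q$. Whenever the last stage is run, (7) gives $\epsilon'\ge\epsilon/(5p)\ge\lambda\epsilon/(800\nu)$. □

Unions of $k$ intervals have VC dimension $2k$, and dynamic programming solves their ERM problem in polynomial time. This gives the following.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, unions of $k$ intervals can be co-trained to error $\mathrm{opt}_1+\epsilon$ in polynomial time with $\tilde O(k\nu^2/\epsilon^2+k\nu/(\lambda\epsilon)+k/\alpha)$ labels.*

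Even for $\nu=0$, this replaces the $\tilde O(k^2\log(1/(\lambda\epsilon))+k/\alpha)$ queries of Diakonikolas et al. (2024, Theorem 4.2) by $\tilde O(k/\alpha)$ random labels.

**Remark 4.5.** If running time is ignored and $\nu\le c_0\lambda\alpha$, then $O(\log(1/\delta))$ labels can replace the initial sample. This follows from the standard agreement argument (Blum & Mansour, 2017). Exhaustive search on unlabeled data finds $(g_1,g_2)\in H_1\times H_2$ with conflict probability at most $3\bar\nu$, such that $g_2$ takes each value with probability at least $\alpha/2$. Indeed, $(h_1^*,h_2^*)$ meets both requirements with room to spare.

Write $q_b=\Pr[g_2=1\mid y=b]$. Weak dependence gives
$$\mathrm{conf}(g_1,g_2)\ge\lambda\sum_b\Pr[y=b]\min\{q_b,1-q_b\}.$$
So $g_2$ is within $3\bar\nu/\lambda\le3c_0\alpha$ of a function of $y$, and that function must be $y$ or $-y$. We determine which using $O(\log(1/\delta))$ labels, and negate both classifiers if necessary. Now $g_2$ is a teacher. By Lemmas 3.2 and 3.3, $\text{PRUNE}(g_1,g_2,\lambda/4,\tau)$ satisfies (2) and (3).

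## 5. Lower Bounds

In this section the learner has unlimited time and unlabeled data, and its output may read both views. Here $\nu$ denotes a known upper bound on $\mathrm{opt}_1$ and $\mathrm{opt}_2$.

### 5.1. Embedding a Single View

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $d\ge2$, some class $H_1=H_2$ of VC dimension $d$ has the following property. Let $\lambda\le1/50$ and $\nu\le1/2$. Suppose a learner reaches error $\mathrm{opt}_1+\epsilon$ with probability $2/3$ on every $\lambda$-weakly dependent distribution with $\mathrm{opt}_1,\mathrm{opt}_2\le\nu$ and both labels of probability at least $1/4$.*

1. *If $\epsilon\le\nu/16$, it needs $\Omega(d\nu^2/\epsilon^2)$ queries.*
2. *If $\epsilon\le c\min\{1,\nu/\lambda\}$, it needs $\Omega\big((d/\epsilon)\min\{1,\nu/\lambda\}\big)$ queries.*
3. *If $\epsilon\le\nu/16$ and it uses only random labeled examples, it needs $\Omega(d\nu/\epsilon^2)$ of them.*

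The proof makes the two views identical except on a small fraction of purely random examples. If the hard part of the problem has mass $p$, a fraction $O(\lambda p)$ of random examples is enough to ensure weak dependence.

For a class $H$ on $Z$, let $H^+$ be its extension to two new points $a_1,a_{-1}$, with $h(a_b)=b$ for all $h$. This changes neither the VC dimension nor efficient agnostic learnability.

**Lemma 5.2.** *Let $\lambda\le1/50$ and $0<p\le1/2$. Let $P$ be a distribution on $Z\times\{\pm1\}$ on which the best error in $H$ is $\eta$. There is a $\lambda$-weakly dependent distribution $D$ for the classes $(H^+,H^+)$ such that:*

*(a) both labels have probability at least $1/4$, and $\mathrm{opt}_1=\mathrm{opt}_2\le p(\eta+25\lambda)$;*

*(b) a stream from $D$ can be efficiently simulated from a stream from $P$, and each query to $D$ costs at most one query to $P$;*

*(c) if $\hat h(x_1,x_2)$ has error at most $\mathrm{opt}_1+\epsilon$ on $D$, then $z\mapsto\hat h(z,z)$ has error at most $\eta+2\epsilon/p$ on $P$.*

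*Proof.* Let $A_b$ be the unit mass at $a_b$, and let $P_Z$ be the marginal of $P$ on $Z$. Put
$$U=\tfrac12P_Z+\tfrac14A_1+\tfrac14A_{-1},\qquad\kappa=50\lambda p\le p .$$
Define $D$ as the following mixture.

- With probability $(1-\kappa)p$, output $(z,z,y)$ with $(z,y)\sim P$.
- For each label $b$, with probability $s=(1-\kappa)(1-p)/2$, output $(a_b,a_b,b)$.
- With probability $\kappa$, draw $x_1,x_2\sim U$ and a uniform label, all independently.

Only the first component needs labels from $P$, which proves (b). Every classifier has error $1/2$ on the last component, so
$$\mathrm{opt}_i=(1-\kappa)p\eta+\kappa/2 .$$
Likewise, the error of $\hat h$ on $D$ is at least $\kappa/2$ plus $(1-\kappa)p$ times the error of $\hat h(z,z)$ on $P$. As $\kappa\le1/2$, this proves (c). The probability of label $b$ is $\alpha_b\ge s+\kappa/2\ge1/4$, which completes (a).

It remains to check weak dependence. Both views have the same marginal. Write $M=\alpha_bD_1^b=sA_b+N$, where
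$$N=(1-\kappa)p\,P(\cdot,b)+\tfrac\kappa2U\le\tfrac52p\,U .$$
We have $M/\alpha_b\le5U$. On $Z$ this follows from $N/\alpha_b\le10pU$. At the two new points it holds because $M/\alpha_b$ is a probability measure and $U$ has mass $1/4$ at each. Using $s\le\alpha_b$, we conclude that
$$\frac{\lambda\,M\times M}{\alpha_b}\le\frac\lambda{\alpha_b}\big(s^2A_b\times A_b+N\times M+M\times N\big)\le s\,A_b\times A_b+25\lambda p\,U\times U\le\alpha_bD^b .$$
The last step uses $25\lambda p=\kappa/2$. Dividing by $\alpha_b$ gives Definition 2.1. □

**Corollary 5.3.** *A class $H$ is agnostically learnable in polynomial time if and only if $(H^+,H^+)$ can be agnostically co-trained in polynomial time for $\lambda=1/50$, $\alpha=1/4$ and $\nu\le c_0/4$.*

*Proof.* One direction is Theorem 4.3. For the other, apply Lemma 5.2 with $p=c_0/8$ to an arbitrary $P$. □

We need two single-view lower bounds.

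**Fact 5.4** (Beygelzimer et al., 2009). Let $H$ have VC dimension $d\ge2$, and let $2\epsilon'\le\eta\le1/4$. An active learner that reaches error $\eta+\epsilon'$ with probability $1/2$, on all distributions with best error $\eta$, needs $\Omega(d\eta^2/\epsilon'^2)$ queries.

The hard distributions are supported on a shattered set, so the bound also covers improper learners.

The second bound is a standard search argument (cf. Dasgupta, 2005; Hanneke & Yang, 2015). Let $H_d$ consist of the functions on $\mathbb N$ that equal $-1$ at no more than $d$ points. Its VC dimension is $d$. Let $P_k$ be uniform on $d$ blocks of $k$ points. In each block, independently, one uniformly chosen point is labeled $-1$ and the rest are labeled $1$.

**Lemma 5.5.** *For $k\ge40$, reaching error $1/(16k)$ on $P_k$ with probability $1/2$ requires $dk/20$ queries.*

*Proof.* Suppose $q$ queries suffice. A successful output misclassifies at most $d/16$ points. It therefore labels at most $2d$ points negative, and these include at least $15d/16$ true negatives. By querying these points as well, we obtain a strategy with $q'=q+2d$ queries that finds at least $15d/32$ negative points in expectation.

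Each of the first $k/2$ queries in a block finds a new negative point with conditional probability at most $2/k$. At most $2q'/k$ blocks receive more than $k/2$ queries. So the expected number found is at most $4q'/k$. Hence $q+2d\ge15dk/128$, which gives $q\ge dk/20$. □

*Proof of Theorem 5.1.* Use the class $H_d^+$.

For item 1, apply Lemma 5.2 with $p=\nu$ and $\eta=1/4$. Then $\mathrm{opt}_i\le\nu$, and we obtain a single-view learner with accuracy $\epsilon'=2\epsilon/\nu\le1/8$. Fact 5.4 gives the bound.

For item 2, apply Lemma 5.2 to $P_k$, with $p=\min\{1/2,\nu/(25\lambda)\}$ and $k=\lfloor p/(32\epsilon)\rfloor$. Here $\eta=0$, so $\mathrm{opt}_i\le\nu$. Also $2\epsilon/p\le1/(16k)$, and $k\ge40$ if $c$ is small. Lemma 5.5 gives the bound.

For item 3, use the construction from item 1. Simulating $n$ random labeled examples takes at most $\nu n$ queries to $P$ in expectation. If we abort after $6\nu n$ queries, the success probability is still at least $2/3-1/6=1/2$. Fact 5.4 gives $\nu n=\Omega(d\nu^2/\epsilon^2)$. □

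### 5.2. Expansion Is Not Sufficient

We impose the condition of Balcan et al. (2004) on both labels. Call $D$ *$\phi$-expanding* if, under each $D^y$ and for all $S_1\subseteq X_1$ and $S_2\subseteq X_2$,
$$\Pr[\text{exactly one }x_i\in S_i]\ge\phi\min\big\{\Pr[x_1\in S_1,x_2\in S_2],\ \Pr[x_1\notin S_1,x_2\notin S_2]\big\}.$$
Weak dependence implies this with $\phi=\lambda$. Expansion ensures that many errors are exposed in total. Lemma 3.3 needs errors to be exposed in every region, and this difference matters.

**Proposition 5.6.** *Let $k\ge40$ and $\epsilon=1/(32k)$. There are classes of VC dimension at most $d$ and a family of $1$-expanding distributions with $\mathrm{opt}_1=0$, $\mathrm{opt}_2=32\epsilon$, and both labels of probability at least $1/4$. On this family, reaching error $\epsilon$ with probability $1/2$ requires $d/(640\epsilon)$ queries.*

*Proof.* Let $H_1=H_d^+$ and $X_2=\{\pm1\}$, and let $H_2$ contain only the identity. Write $a=a_{-1}$. Output $(z,1,y)$ with $(z,y)\sim P_k$ with probability $1/2$, output $(a,1,-1)$ with probability $1/(2k)$, and output $(a,-1,-1)$ otherwise. The claims about $\mathrm{opt}_i$ and the label probabilities follow directly.

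Given $y=1$, the second view is constant, so the minimum in the definition is zero. Given $y=-1$, we may complement both sets and assume $1\in S_2$. If $-1\in S_2$ or $a\in S_1$, the minimum is again zero. Otherwise, exactly one view of the pair $(a,1)$ lies in its set, and this pair has mass $1/(2k)$. The negative examples with both views in their sets all come from $P_k$, and have total mass at most $1/(2k)$. So $D$ is $1$-expanding.

Finally, $D$ can be simulated from $P_k$, and error $\epsilon$ on $D$ gives error $2\epsilon=1/(16k)$ on $P_k$. Lemma 5.5 completes the proof. □

## Supplemental Material

## A. The Single-View Learner

We prove Proposition 4.2. As in Hanneke (2025), we isolate a small region that contains most of the disagreement among good hypotheses, and we stop early if combining two hypotheses already matches the optimum. As in Huang et al. (2015), a penalty for empirical excess error replaces an explicit version space.

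Let $h^*$ be optimal for $Q$, and put $\Delta(g)=\mathrm{err}(g)-\eta$. Call a weighted empirical loss $\ell$ a *$\tau$-surrogate* if
$$|\ell(g)-\ell(h^*)-\Delta(g)|\le(\Delta(g)+\tau)/2\quad\text{for all }g\in H .$$
The zero loss is a $1$-surrogate. Let $f$ minimize a $\tau$-surrogate over $H$, and put $\hat\Delta(g)=\ell(g)-\ell(f)\ge0$. The definition, applied to $f$, gives $\Delta(f)\le\tau$ and $\ell(h^*)-\ell(f)\le\tau/2$. Hence
$$(\Delta(g)-\tau)/2\le\hat\Delta(g)\le2\Delta(g)+\tau\quad\text{for all }g\in H.\tag{8}$$

We run phases $\tau=1,1/2,1/4,\dots$. Each phase either returns a classifier with error at most $\eta$, or turns a $\tau$-surrogate into a $\tau/2$-surrogate. Once $\tau\le\epsilon$, we return $f$.

**Isolating the Disagreement.** Start each phase with $S=\emptyset$. Write $\mu(g)=Q(\{g\ne f\}\setminus S)$, and repeat the following steps.

1. Draw fresh unlabeled data so that the empirical value $\hat\mu$ is within $\tau$ of $\mu$ uniformly on $H$.
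2. With one oracle call, find $g\in H$ maximizing $\hat\mu(g)-4\hat\Delta(g)$. If the maximum is at most $3\tau$, leave the loop.
3. Let $B=\{g\ne f\}\setminus S$. Using $O(\log(1/(\epsilon\delta)))$ queries in $B$, estimate $r=\Pr[f\ne y\mid x\in B]$ within $1/16$.
4. If the estimate is at most $3/16$, return the classifier equal to $g$ on $S$ and to $f$ elsewhere. Otherwise, add $B$ to $S$.

Whenever step 3 is reached, (8) gives
$$Q(B)\ge4\hat\Delta(g)+2\tau\ge\max\{2\Delta(g),\,2\tau\}.$$
So the loop has $O(1/\tau)$ rounds.

If step 4 returns a classifier, then $r\le1/4$. That classifier differs from $g$ exactly on $B$, so its error is
$$\eta+\Delta(g)+(2r-1)Q(B)\le\eta .$$

Otherwise, every set added to $S$ has $r\ge1/8$. These sets are disjoint, so
$$Q(S)\le8\,\mathrm{err}(f)\le8(\eta+\tau).$$
When the loop ends, $\mu(g)\le4\hat\Delta(g)+4\tau\le8\Delta(g)+8\tau$ for all $g\in H$. Applying this to both $g$ and $h^*$ gives
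$$Q(\{g\ne h^*\}\setminus S)\le8\Delta(g)+16\tau.\tag{9}$$

**Building the Next Surrogate.** We set $\ell'=\ell_{\rm in}+\ell_{\rm out}$, where the two terms estimate the error inside and outside $S$.

If $S$ is empty, put $\ell_{\rm in}=0$. Otherwise $Q(S)\ge2\tau$. From unlabeled data, compute $\hat s$ within $\tau/100$ of $Q(S)$. Query
$$O\big((\hat s/\tau)^2(d+\log(1/\delta_\tau))\big)$$
examples in $S$, where $\delta_\tau=\delta\epsilon/(8\tau)$. Let $\ell_{\rm in}$ be $\hat s$ times the empirical error on them. By Fact 2.2(1), with probability $1-\delta_\tau$, the value $\ell_{\rm in}(g)$ is within $\tau/50$ of $\Pr[x\in S,\ g\ne y]$ for all $g\in H$.

Next, draw $O((d\log(2/\tau)+\log(1/(\epsilon\delta)))/\tau)$ fresh labeled examples. Let $\ell_{\rm out}(g)$ be the empirical probability of $\{x\notin S,\ g\ne y\}$. Apply Fact 2.2(2) to the two families
$$\{x\notin S,\ g\ne y,\ h^*=y\}\quad\text{and}\quad\{x\notin S,\ g=y,\ h^*\ne y\},\qquad g\in H .$$
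Each has VC dimension at most $d$. For each $g$, the masses of the two sets add up to the left side of (9). Combining the two parts,
$$|\ell'(g)-\ell'(h^*)-\Delta(g)|\le\frac{8\Delta(g)+18\tau}{100}+\frac{2\tau}{50}\le\frac{\Delta(g)+\tau/2}2 .$$
Thus $\ell'$ is a $\tau/2$-surrogate.

**Accounting.** The values $\delta_\tau$ sum to at most $\delta/4$ over the phases with $\tau>\epsilon$. There are $O(1/\epsilon)$ other estimates, and we give each a failure probability equal to a small multiple of $\epsilon\delta$.

The number of queries used for $\ell_{\rm in}$ is
$$\sum_\tau O\Big(\frac{(\eta+\tau)^2}{\tau^2}\Big(d+\log\frac{\tau}{\epsilon\delta}\Big)\Big)=O\Big(\frac{\eta^2}{\epsilon^2}\Big(d+\log\frac1\delta\Big)+\Big(d+\log\frac1{\epsilon\delta}\Big)\log\frac2\epsilon\Big).$$
The second term and all remaining queries total $O((d\log(2/\epsilon)+\log(1/\delta))/\epsilon)$. We sample conditionally only from sets of mass at least $2\tau>\epsilon$, so the stream length and the running time are polynomial. This proves Proposition 4.2. □
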